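# An Overlap Dimension for Uniform Mean Estimation Beyond Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devale, Devulapalli and Hanneke proved that collections of distributions on $\{0,1\}^{\mathbb N}$ with separable mean vectors are UME-learnable, and asked what decides learnability without separability. Their two main non-separable examples, an unlearnable cube and a learnable tree, consist of product measures with means in $\{\frac13,\frac23\}$. We answer the question for every Borel collection of such measures that does not project onto the cube. Such a collection is UME-learnable if and only if it is a countable union of Borel pieces of finite *overlap dimension*. In dimension $d$, the number of data points needed to narrow the mean down to a countable list lies between $d/\log_2\frac32$ and $(3+o(1))d$, and both constants are optimal. We also construct a compact collection of dimension zero that is not learnable, so the hypothesis about the cube cannot be dropped.

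## 1. Introduction

Since Vapnik and Chervonenkis (1971), the simultaneous estimation of infinitely many means has mostly been studied through the empirical mean. Devale, Devulapalli and Hanneke (2025) allow any estimator. They call a collection $\mathcal Q$ of distributions on $\{0,1\}^{\mathbb N}$ *UME-learnable* if some estimator $\tilde q$, computed from $n$ i.i.d. data points, satisfies
$$\mathbb E_{S\sim\mu^n}\|\tilde q-\mathrm{Mean}(\mu)\|_\infty\xrightarrow{n\to\infty}0\qquad\text{for every }\mu\in\mathcal Q.$$
They show that separability of the mean vectors suffices and that learnability is preserved by countable unions. They leave open a characterization in the non-separable case.

Two of their examples frame the problem. For $A\subseteq\mathbb N$, let $q^A_j=\frac23$ if $j\in A$ and $q^A_j=\frac13$ otherwise. For a family $\mathcal A$ of subsets of $\mathbb N$, let
$$\mathcal Q(\mathcal A)=\{\mathrm{Prod}(q^A):A\in\mathcal A\}.$$
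The mean vectors are non-separable whenever $\mathcal A$ is uncountable. Taking all subsets gives the cube $\mathcal Q_{tert}$, which is not learnable. Taking the branches of the binary tree gives $\mathcal Q_{tree}$, which is learnable by averaging along branches.

We determine how far the second example extends. Call $\mathcal A$ *tame* if no restriction of $\mathcal Q(\mathcal A)$ to infinitely many coordinates is a copy of $\mathcal Q_{tert}$. This covers all trees, all families of finite VC dimension, and all families whose members have finite pairwise intersections. We show that the learnability of a tame family depends only on how much two randomly chosen members must overlap.

### Our Contributions

- **A characterization:** A tame Borel family is learnable exactly when it is a countable union of Borel families of finite overlap dimension. The error then decays exponentially (Theorem 4).
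- **Matching bounds:** The dimension determines, up to a constant factor, the sample size at which the problem becomes countable (Theorem 5). Examples show that neither constant can be improved (Propositions 14 and 15).
- **Testing implies estimation:** For tame families, tests against single hypotheses yield a countable list of estimates containing the truth, with no additional data (Theorem 9).
- **The limit of the characterization:** Without tameness, it fails already in dimension zero (Proposition 16).

## 2. Related Works

**Local Glivenko-Cantelli.** Cohen and Kontorovich (2023) identify the product measures whose empirical mean converges in $\ell_\infty$. Cohen, Kontorovich and Weiss (2025) study arbitrary estimators, and Devale et al. (2025) introduce the framework used here. The last step of our estimator is a tournament like theirs. The form of Theorem 4 parallels the characterization of non-uniform PAC learning by Benedek and Itai (1994).

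**Detecting planted sets.** Lower bounds through exponential moments of an overlap are standard; see Arias-Castro et al. (2008), Addario-Berry et al. (2010), and Berger and Peres (2013). Lemma 6 adapts that computation to estimation. Berger and Peres locate the detection threshold on general trees. Lev, Peled and Peres (2015) study detection and recovery of infinite signals in Gaussian noise. They give separate necessary conditions and sufficient conditions for recovery, and sharp thresholds in examples. The threshold in Proposition 14 is of this known kind, and we use it only to show that our upper bound is sharp.

**Borrowed techniques.** The absence of an infinite shattered set is the independence condition of van Handel (2013), which goes back to Rosenthal (1974). Theorem 9 follows the pattern of the Lusin and Novikov separation theorems, with Lemma 8 as the new step. Appendix A follows Choquet's capacitability argument. Kechris (1995) covers these classical arguments. Evaluating a polynomial at complex noise, and bounding it below by a random rotation and factorization, appears for a Gaussian problem in arXiv:2612.47594; Lemma 12 is a version of that device. Lemma 11 is in the spirit of the rejection kernels of Brennan, Bresler and Huleihel (2018).

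### 2.1 Notation

We identify subsets of $\mathbb N$ with points of $2^{\mathbb N}=\{0,1\}^{\mathbb N}$, and write $[k]=\{1,\dots,k\}$ and $\triangle$ for symmetric difference. Estimators are Borel maps for the product topologies. We use the fact that every nonempty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$.

A sample of size $n$ is written $x=(x_j)_{j\in\mathbb N}$, where the *column* $x_j\in\{0,1\}^n$ holds the observations of coordinate $j$. Its law under $\mathrm{Prod}(q^A)$ is $P_A$.

A *tail set* is a Borel set of samples that is invariant under changing finitely many columns. By Kolmogorov's zero-one law, it has $P_A$-probability $0$ or $1$. The *saturation* of a Borel set $B$ is the smallest tail set containing it. Flipping finitely many bits preserves null sets, so the saturation has probability $0$ if $P_A(B)=0$, and probability $1$ otherwise.

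## 3. Definitions and Main Results

**Definition 1.** A family $\mathcal A$ *shatters* $J\subseteq\mathbb N$ if every subset of $J$ equals $A\cap J$ for some $A\in\mathcal A$. It is **tame** if it shatters no infinite set.

**Definition 2.** The *overlap* of $A$ and $A'$ relative to a *center* $C\subseteq\mathbb N$ is
$$\langle A,A'\rangle_C=|(A\triangle C)\cap(A'\triangle C)|.$$
The **overlap dimension** $\dim\mathcal A$ of a Borel family is the supremum of the $s>0$ for which some center $C$ and some non-atomic probability measure $\pi$ on $\mathcal A$ satisfy
$$\mathbb E\,2^{s\langle A,A'\rangle_C}<\infty,\qquad A,A'\sim\pi\text{ independent}.$$
If there is no such $s$, the dimension is $0$.

Countable families have dimension $0$, and the $b$-ary tree has dimension $\log_2b$ (Proposition 14). The center need not belong to $\mathcal A$.

**Definition 3.** A family $\mathcal A$ is **$n$-listable** if there are Borel maps $f_1,f_2,\dots$ from samples of size $n$ to $2^{\mathbb N}$ such that every $A\in\mathcal A$ satisfies $P_A(f_i=A)=1$ for some $i$. The least such $n\ge1$ is denoted $n^*(\mathcal A)$, with $n^*(\mathcal A)=\infty$ if there is none.

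**Theorem 4.** *Let $\mathcal A$ be a tame Borel family. Then $\mathcal Q(\mathcal A)$ is UME-learnable if and only if $\mathcal A$ is a countable union of Borel families of finite overlap dimension. In that case there is an estimator whose expected error from $2m$ data points is at most $me^{-m/18}$, for every $A\in\mathcal A$ and all $m\ge m_0(A)$.*

**Theorem 5.** *There is a universal constant $c_0$ such that every tame Borel family of finite dimension $d$ satisfies*
$$\frac{d}{\log_2(3/2)}\le n^*(\mathcal A)\le 3d+c_0\,(d^{3/4}+1).$$

## 4. Finite-Dimensional Pieces are Necessary

This section does not use tameness. Complementing the columns in $C$ turns $P_A$ into $P_{A\triangle C}$, so any center can be moved to $\emptyset$.

**Lemma 6.** *Suppose $\pi$ is non-atomic and $\mathbb E(3/2)^{n\langle A,A'\rangle_C}<\infty$. Then every Borel map $f$ on samples of size $n$ has $P_A(f=A)=0$ for $\pi$-almost every $A$.*

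**Proof.** Assume $C=\emptyset$ and put $K=(3/2)^n$. Let $\ell_j$ be the likelihood ratio of column $j$ for mean $\frac23$ against mean $\frac13$. Under $P_\emptyset$, the $\ell_j$ are independent with mean $1$ and second moment $K$.

Fix $m$. For $R\subseteq[m]$, consider the measure $\int_{A\cap[m]=R}P_A\,d\pi(A)$. Its densities with respect to $P_\emptyset$ on the first $k$ columns form a martingale in $k$, with second moments at most
$$e_R=\mathbb E\big[K^{|A\cap A'|};\ A\cap[m]=A'\cap[m]=R\big].$$
It therefore has a density $L_R$ with $\mathbb E_\emptyset L_R^2\le e_R$. By Cauchy-Schwarz,
$$\int P_A(f=A)\,d\pi\le\sum_R\mathbb E_\emptyset\big[L_R;\ f\cap[m]=R\big]\le\Big(\sum_Re_R\Big)^{1/2}.$$
As $m\to\infty$, dominated convergence gives $\sum_Re_R\to\mathbb E[K^{|A\cap A'|};A=A']=0$. ∎

If $n\log_2\frac32<\dim\mathcal A$, the lemma shows that $\mathcal A$ is not $n$-listable. This proves the lower bound in Theorem 5.

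Now suppose $\tilde q$ learns $\mathcal Q(\mathcal A)$. At sample size $n$, put $f_n=\{j:\tilde q_j>\frac12\}$. The error is at least $\frac16$ whenever $f_n\ne A$, so the Borel families
$$\mathcal A_n=\{A\in\mathcal A:P_A(f_n=A)>0\}$$
cover $\mathcal A$. Lemma 6 gives $\dim\mathcal A_n\le n\log_2\frac32$. This proves necessity in Theorem 4.

## 5. Testing is Sufficient for Tame Families

Fix $n$ throughout this section.

**Definition 7.** A family $\mathcal A$ is **$n$-testable** if there is a Borel set $D$ of pairs $(C,x)$ whose sections $D_C$ are tail sets and satisfy:

- $P_C(D_C)=0$ for every $C\subseteq\mathbb N$;
- $P_A(D_C)=1$ whenever $A\in\mathcal A$ and $A\triangle C$ is infinite.

A test reports only that a guess is wrong, and there are uncountably many guesses. We use the tests to rule out whole subfamilies. Call a tuple $(\mathcal U_1,\dots,\mathcal U_m)$ of subfamilies of $\mathcal A$ *resolved* if there are tail sets $B_1,\dots,B_m$ and an $n$-listable family $\mathcal N$ with
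$$\bigcap_iB_i=\emptyset,\qquad P_A(B_i)=1\quad\text{for all }i\text{ and }A\in\mathcal U_i\setminus\mathcal N.$$
Thus every sample rules out at least one entry, apart from listable exceptions. We record three facts.

1. The one-entry tuple $(\mathcal A)$ is resolved if and only if $\mathcal A$ is $n$-listable.
2. A tuple with an empty entry is resolved.
3. Suppose $\mathcal U_i=\bigcup_k\mathcal U_{i,k}$ is a countable union, and the tuple is resolved whenever $\mathcal U_i$ is replaced by one $\mathcal U_{i,k}$. Then the original tuple is resolved.

For the third fact, take the union of the witnessing sets in position $i$, their intersection in every other position, and the union of the exceptional families.

For $j\in\mathbb N$ and $b\in\{0,1\}$, write $\mathcal U^{j,b}=\{A\in\mathcal U:\mathbf 1_A(j)=b\}$. Suppose that for every $j$ the $2m$-tuple $(\mathcal U_i^{j,b})_{i,b}$ is resolved, by sets $B_i^{j,b}$ and an exceptional family $\mathcal N_j$.

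> **Algorithm 1: Redraw$(x)$**
>
> 1. For each $j$, let $(i_j,b_j)$ be the first pair $(i,b)$ with $x\notin B_i^{j,b}$.
> 2. Set $C(x)=\{j:b_j=0\}$ and $N_i(x)=\{j:i_j=i\}$.
> 3. Set $x^{(0)}=x$. For $i=1,\dots,m$, obtain $x^{(i)}$ from $x^{(i-1)}$ by drawing the columns in $N_i(x)$ afresh from $P_{C(x)}$.

The algorithm turns the data into a sample from $P_{C(x)}$ in $m$ steps. If the truth is far from $C(x)$, the test must change its answer at some step. If the truth lies in $\mathcal U_i$, however, step $i$ does not change the distribution. A step at which the answer changes therefore rules out an entry.

**Lemma 8.** *Let $\mathcal A$ be $n$-testable. If $(\mathcal U_i^{j,b})_{i,b}$ is resolved for every $j$, then $(\mathcal U_1,\dots,\mathcal U_m)$ is resolved.*

**Proof.** The maps $C(x)$ and $N_i(x)$ are Borel and ignore finite changes of $x$. Under each $P_A$ they are therefore almost surely constant, with values that we denote $C^A$ and $N_i^A$. The family
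$$\mathcal N_0=\{A\in\mathcal A:A\triangle C^A\text{ is finite}\}$$
is $n$-listable, through the maps $x\mapsto C(x)\triangle S$ with $S$ finite. Put $\mathcal N=\bigcup_{j\ge0}\mathcal N_j$.

For $0\le i\le m$ define
$$G_i=\{x:\Pr(x^{(i)}\in D_{C(x)}\mid x)=1\}.$$
These sets are Borel by Fubini's theorem. They are tail sets, because $C(x)$, $N_i(x)$ and membership in $D_C$ ignore finite changes. Since the $N_i(x)$ partition $\mathbb N$, the sample $x^{(m)}$ has conditional law $P_{C(x)}$. Hence $G_m=\emptyset$.

Under $P_A$, the sample $x^{(i)}$ has law $P_{A_i}$, where $A_i$ agrees with $C^A$ on $N_1^A\cup\dots\cup N_i^A$ and with $A$ elsewhere. By the zero-one law,
$$P_A(G_i)=P_{A_i}(D_{C^A})\in\{0,1\}.\tag{1}$$

Now let $A\in\mathcal U_i\setminus\mathcal N$. Almost surely $x\in B_i^{j,\mathbf 1_A(j)}$ for all $j$. For $j\in N_i^A$ this forces $b_j\ne\mathbf 1_A(j)$, so $A$ and $C^A$ agree on $N_i^A$. Hence $A_i=A_{i-1}$, and (1) gives $P_A(G_{i-1}\setminus G_i)=0$. Also $P_A(G_0)=1$, because $A\notin\mathcal N_0$. Therefore
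$$B_i=G_0\setminus(G_{i-1}\setminus G_i)$$
has $P_A(B_i)=1$. Every point of $G_0$ lies in some $G_{i-1}\setminus G_i$, since $G_m=\emptyset$. Thus $\bigcap_iB_i=\emptyset$. ∎

**Theorem 9.** *Every tame Borel family that is $n$-testable is $n$-listable.*

**Proof.** Suppose $\mathcal A$ is $n$-testable but not $n$-listable. Write $\mathcal A=g(\mathbb N^{\mathbb N})$ with $g$ continuous. We construct coordinates $j_1,j_2,\dots$ and words $w_\sigma\in\mathbb N^k$ for $\sigma\in\{0,1\}^k$, with $w_{\sigma b}$ extending $w_\sigma$. We require that for every $k$, the $2^k$-tuple of families
$$\mathcal U_\sigma=\{g(w):w\text{ extends }w_\sigma,\ \ \mathbf 1_{g(w)}(j_l)=\sigma_l\text{ for }l\le k\}$$
is unresolved.

Fact 1 gives the case $k=0$. Given stage $k$, Lemma 8 provides a coordinate $j_{k+1}$ at which splitting every entry leaves the tuple unresolved. Applying Fact 3 to each of the $2^{k+1}$ entries in turn then extends each word by one letter.

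By Fact 2, every $\mathcal U_\sigma$ is nonempty. In particular, the $j_l$ are distinct. For an infinite binary sequence $\sigma$, let $w$ be the union of the words along $\sigma$. By continuity, $\mathbf 1_{g(w)}(j_l)=\sigma_l$ for all $l$. So $\mathcal A$ shatters $\{j_1,j_2,\dots\}$ and is not tame. ∎

## 6. Finite Dimension is Sufficient for Testing

Let $\mathcal A$ be a Borel family of finite dimension $d$, and put $t=2^{d+1}$. For an array $c=(c_S)$ indexed by the finite subsets of $\mathbb N$, write $\|c\|^2=\sum_Sc_S^2\,t^{-|S|}$. If $c\ge0$, also write
$$F_c(V)=\sum_{S\subseteq V}c_S\in[0,\infty].$$
By duality, finite dimension gives a power series of small norm that diverges on every alternative. The proof is in Appendix A.

**Lemma 10.** *There is a Borel map $C\mapsto c^C\ge0$ with $\|c^C\|\le1$ such that $F_{c^C}(A\triangle C)=\infty$ whenever $A\in\mathcal A$ and $A\triangle C$ is infinite.*

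We need to evaluate this series on noisy data without the noise cancelling it. To do so, we convert each column into a complex number with rotation-invariant noise.

**Lemma 11.** *For all large $n$, with $r=\lceil\sqrt n\rceil$, there is a randomized map from a column to $Z\in\mathbb C$ with the following properties. If the mean is $\frac23$, the law of $Z-1$ is rotation-invariant. If the mean is $\frac13$, the law of $Z$ is rotation-invariant and*
$$v_n:=\mathbb E|Z|^{2r}\le2^{-n/3+O(n^{3/4})}.$$

**Proof.** Let $b=1$ if the column has at least $\frac23n-n^{3/4}$ ones, and $b=0$ otherwise. A column with $s$ ones is $2^{n-2s}$ times as likely under mean $\frac13$ as under mean $\frac23$. Together with Hoeffding's inequality, this gives
$$\alpha:=\mathrm{Pr}_{1/3}(b=1)\le2^{-n/3+2n^{3/4}},\qquad\eta:=\mathrm{Pr}_{2/3}(b=0)\le e^{-2\sqrt n}.$$
For large $n$ we have $0<\alpha\le\frac16$ and $0<\eta\le\frac1{36}$.

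Let $h(z)=e^{-|z|}/(2\pi)$, and let $u$ be the uniform density on the disc $|z|^2\le36\eta$. Define densities on $\mathbb C$ by
$$\nu_1(z)=h(z-1),\qquad\nu_0=(1-2e\alpha)\,u+2e\alpha\,h.$$
Since $e^{-1}\le h/\nu_1\le e$, we have $\nu_0\ge2\alpha\nu_1$. On the disc, $\nu_1\ge e^{-2}/(2\pi)$, so everywhere
$$\frac{\nu_0}{\nu_1}\le\frac{e^2}{18\eta}+e\le\frac1{2\eta}.$$
It follows that
$$\kappa_0=\frac{(1-\eta)\nu_0-\alpha\nu_1}{1-\alpha-\eta},\qquad\kappa_1=\frac{(1-\alpha)\nu_1-\eta\nu_0}{1-\alpha-\eta}$$
are probability densities. Draw $Z\sim\kappa_b$. Its density is $(1-\alpha)\kappa_0+\alpha\kappa_1=\nu_0$ under mean $\frac13$, and $\eta\kappa_0+(1-\eta)\kappa_1=\nu_1$ under mean $\frac23$.

Finally, $v_n\le(36\eta)^r+2e\alpha\,(2r+1)!$. The first term is at most $e^{-n}$ for large $n$, and $\log(2r+1)!=O(\sqrt n\log n)$. ∎

**Lemma 12.** *Let $W\in\mathbb C^m$ have independent rotation-invariant coordinates, and let $p$ be a polynomial of degree at most $k\ge1$. For all $a\in\mathbb C^m$ and $s>0$,*
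$$\Pr\big(|p(a+W)|\ge e^{-sk}|p(a)|\big)\ge\frac{s^2}{1+s^2}.$$

**Proof.** Assume $p(a)\ne0$. Replace $W$ by $\zeta W$, with $\zeta$ independent and uniform on the unit circle, and condition on $W$. Factor
$$p(a+\zeta W)=p(a)\prod_{i=1}^k(1-\beta_i\zeta).$$
If $|\beta_i|>1$, replacing $\beta_i$ by $1/\bar\beta_i$ divides $|1-\beta_i\zeta|$ by $|\beta_i|$. We may therefore assume $|\beta_i|\le1$. Then
$$\log|1-\beta_i\zeta|=-\mathrm{Re}\sum_{l\ge1}(\beta_i\zeta)^l/l$$
has mean $0$ and variance at most $\pi^2/12<1$. By Minkowski's inequality, the same holds for the average of these $k$ variables. Cantelli's inequality shows that the average is at least $-s$ with probability at least $s^2/(1+s^2)$. ∎

> **Algorithm 2: Test$(C,x)$**
>
> 1. Complement the columns in $C$. Apply Lemma 11 independently to each column, obtaining $Z=(Z_j)$.
> 2. For $k,m\ge1$, let $p_{k,m}(z)=\sum_{S\subseteq[m],\,|S|=k}c^C_S\prod_{j\in S}z_j^r$.
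> 3. Return $T=\sup_{k,m}6^k|p_{k,m}(Z)|$.

**Theorem 13.** *A Borel family of finite dimension $d$ is $n$-testable for some $n\le3d+c_0(d^{3/4}+1)$.*

**Proof.** By Lemma 11, some $n$ in this range satisfies $36\,v_nt\le1$.

Under $P_C$, the variables $Z_j^r$ are independent, with mean $0$ and $\mathbb E|Z_j^r|^2=v_n$. Distinct monomials are thus orthogonal, and $p_{k,m}(Z)$ is a martingale in $m$. Doob's inequality gives
$$\mathbb ET^2\le4\sum_{k\ge1}(36v_n)^k\sum_{|S|=k}(c_S^C)^2\le4\|c^C\|^2.$$
So $T<\infty$ almost surely.

Now let $A\in\mathcal A$ with $V=A\triangle C$ infinite. Under $P_A$, the vector $Z-\mathbf 1_V$ has independent rotation-invariant coordinates. We have $\sup_{k,m}2^kp_{k,m}(\mathbf 1_V)=\infty$, since otherwise summing over $k$ would give $F_{c^C}(V)<\infty$. The polynomial $p_{k,m}$ has degree at most $rk$, so Lemma 12 with $s=1/r$ gives
$$\Pr\big(T\ge(6/e)^kp_{k,m}(\mathbf 1_V)\big)\ge\frac1{1+r^2}\qquad\text{for all }k,m.$$
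As $6/e>2$, it follows that $\Pr(T=\infty)\ge1/(1+r^2)$.

The set $\{(C,x):\Pr(T=\infty\mid C,x)>0\}$ is Borel. Its section at $C$ is $P_C$-null, and has positive $P_A$-probability for every $A$ as above. Saturating the sections gives the set $D$ of Definition 7. ∎

Theorems 9 and 13 together prove the upper bound in Theorem 5.

**Proof of sufficiency in Theorem 4.** Each piece is tame, so it is listable by Theorem 5. Arrange all the resulting maps in one sequence $f_1,f_2,\dots$, padded with constant maps so that $f_i$ uses at most $i$ data points.

Given $2m$ data points, compute the candidates $f_1,\dots,f_m$ from the first half. Compare two unequal candidates at the first coordinate where they differ. The loser is the one that disagrees with the majority vote of the second half. Output $q^{\hat A}$, where $\hat A$ is the first candidate with no loss, or $\emptyset$ if there is none.

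For $m\ge m_0(A)$, the truth $A$ is almost surely a candidate. By Hoeffding's inequality, it wins all its comparisons with probability at least $1-me^{-m/18}$. Every different candidate then has a loss, so $\hat A=A$. ∎

## 7. Examples

The first two examples have finite pairwise intersections. They are tame, because a family that shatters an infinite set contains two distinct members with infinite intersection.

Regular trees show that the constant $3$ is optimal. We use the following theorem of Kahane and Peyrière (1976). Attach i.i.d. copies of a variable $\ell\ge0$ with $\mathbb E\ell=1$ to the non-root vertices of the $b$-ary tree. Let $M_k$ be the average, over paths of length $k$ from the root, of the product of the weights. If $\mathbb E\,\ell\log_2\ell<\log_2b$, then $M_k$ converges in $L^1$. Otherwise $M_k\to0$ almost surely.

**Proposition 14.** *For $b\ge2$, the family of branches of the $b$-ary tree has $d=\log_2b$ and $n^*=\lceil3d\rceil$.*

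**Proof.** Suppose the overlap relative to $C$ is almost surely finite under a non-atomic $\pi$. Then $C\setminus(A\cup A')$ is almost surely finite. Applying this to two independent pairs of branches shows that $C$ is finite, so we may take $C=\emptyset$. Two independent branches share their vertex at depth $k$ with probability at least $b^{-k}$, with equality when $\pi$ is uniform. Hence $d=\log_2b$.

Let $\pi$ be uniform, put $P_\pi=\int P_A\,d\pi$, and use the weights $\ell_j$ from Lemma 6. Up to the root's factor, $M_k$ is the density of $P_\pi$ with respect to $P_\emptyset$ down to depth $k$. Also $\mathbb E_\emptyset\,\ell_j\log_2\ell_j=n/3$.

If $n<3d$, then $P_\pi\ll P_\emptyset$, so every tail set has $P_\pi$-probability $0$ or $1$. Suppose some map $f$ had $P_A(f=A)=1$ on a set of positive $\pi$-measure. Some coordinate $j$ splits that set into two parts of positive measure. The saturation of $\{x:j\in f(x)\}$ would then have $P_\pi$-probability strictly between $0$ and $1$. So the family is not $n$-listable.

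If $n\ge3d$, then $M_k\to0$ under $P_\emptyset$. Thus $P_\pi\perp P_\emptyset$ and $M_k\to\infty$ under $P_\pi$. By symmetry, $M_k\to\infty$ under every $P_A$. Computing this limit in the subtree below each vertex decides whether the vertex lies on $A$. ∎

In particular, three data points identify the branch in $\mathcal Q_{tree}$ almost surely, and two do not. The argument of Devale et al. uses $36$.

The next family shows that the lower constant is optimal as well.

**Proposition 15.** *There are compact tame families of arbitrarily large finite dimension $d$ with $n^*\le(d+2)/\log_2\frac32$.*

**Proof.** Fix $n$, and put $\chi=(3/2)^n-1$ and $\tau=\chi/4$. We define finite sets $H_k$ of histories, starting from a singleton $H_0$.

At level $k$, choose an integer $u_k\ge\max\{2^k,\ 2(1+\tau),\ k\log|H_{k-1}|\}$. Give each history in $H_{k-1}$ its own $\lceil e^{\tau u_k}\rceil$ *regions*, each made of $u_k^3$ new coordinates. A history is extended by choosing one of its regions and a subset $K_k$ of that region of size $u_k^2$. Let $\mathcal A$ consist of the sets $\bigcup_kK_k$. This family is compact. Once two histories differ, all their later regions are disjoint, so pairwise intersections are finite.

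*Dimension.* Make all choices uniformly. Two independent subsets of the same region satisfy
$$\mathbb E(1+\tau)^{|K_k\cap K_k'|}=\mathbb E\sum_{S\subseteq K_k}\tau^{|S|}\Pr(S\subseteq K_k')\le(1+\tau/u_k)^{u_k^2}\le e^{\tau u_k}.$$
Given a common history in $H_{k-1}$, the same region is chosen with probability at most $e^{-\tau u_k}$. So level $k$ contributes an expected factor of at most $2$. The two choices at that level coincide with probability at most $u_k^{-u_k^2}$. Summing over the first level at which the histories differ,
$$\mathbb E(1+\tau)^{|A\cap A'|}\le2\sum_k\prod_{i<k}\Big(\frac{1+\tau}{u_i}\Big)^{u_i^2}<\infty.$$
Hence $d\ge\log_2(1+\tau)\ge n\log_2\frac32-2$.

*Estimation.* The bounded variable $\ell_j-1$ has mean $\chi$ on $A$. Off $A$, it has mean $0$ and variance $\chi$. Flag a level-$k$ region if $\sum_j(\ell_j-1)\ge0.9\chi u_k^2$ over that region.

By Chebyshev's inequality, the true region is missed with probability $O(1/u_k)$. By Bernstein's inequality, any other region is flagged with probability at most $e^{-(0.405-o(1))\chi u_k}$. There are $e^{(0.25+o(1))\chi u_k}$ regions at level $k$. By Borel-Cantelli, exactly the true region is flagged at all large levels. Each region determines the preceding history, so $A$ is recovered almost surely. Thus $n^*\le n$, and $d$ is finite by Lemma 6. ∎

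Finally, we show that Theorems 4 and 5 fail without tameness. The construction nests linear codes whose distance is large enough to force dimension zero, and whose redundancy is too small for decoding.

**Proposition 16.** *There is a compact family $\mathcal A$ with $\dim\mathcal A=0$ such that $\mathcal Q(\mathcal A)$ is not UME-learnable.*

**Proof.** Split $\mathbb N$ into blocks of lengths $L_k=u_k^5$, where $L_0=0$ and the integers $u_k>L_{k-1}$ are large. Choose a $u_k^4\times L_k$ matrix $\Gamma_k$ over $\mathbb F_2$ with two properties:

- **(a)** Every nonzero vector annihilated by its last $u_k^4-L_{k-1}$ rows has weight at least $u_k^3$.
- **(b)** Every nontrivial linear combination of its rows has weight at least $L_k/3$.

A uniformly random matrix violates (a) with probability at most $(L_k+1)^{u_k^3}2^{-u_k^4+u_k}$, and violates (b) with probability at most $2^{u_k^4}e^{-L_k/18}$. So such a matrix exists when $u_k$ is large.

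Let $\mathcal A$ be the compact group of sequences of blocks $(w_1,w_2,\dots)$ satisfying
$$\Gamma_kw_k=(w_{k-1},0,\dots,0)\qquad\text{for all }k,$$
where $w_0$ is the empty word.

*Dimension.* Each block determines the previous one. By (a), distinct members therefore differ in at least $u_k^3$ places of block $k$, for all large $k$. Fix a center $C$ and a non-atomic $\pi$, and put $a_j=\pi(j\in A\triangle C)$. For large $k$, two independent members have expected distance at least $u_k^3/2$ on block $k$. The triangle inequality gives $\sum a_j\ge u_k^3/4$ over that block. By Cauchy-Schwarz,
$$\mathbb E\langle A,A'\rangle_C=\sum_ja_j^2\ge\frac{u_k^6}{16L_k}=\frac{u_k}{16}\longrightarrow\infty.$$
So $\dim\mathcal A=0$.

*Non-learnability.* Generate each data bit at coordinate $j$ as a fair coin with probability $\frac23$, and as $\mathbf 1_A(j)$ otherwise. Let $E$ be the set of coordinates at which all $n$ bits are coins. It contains each coordinate independently with probability $\theta=(2/3)^n$.

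By (b), the columns of $\Gamma_k$ indexed by $E$ fail to span with probability at most $2^{u_k^4}(1-\theta)^{L_k/3}$, which is summable. So almost surely, for all large $k$, these columns span and number more than $u_k^4$. For each large $k$ we can then build a member of $\mathcal A$ contained in $E$. Set the earlier blocks to zero, take $w_k\ne0$ in the kernel of $\Gamma_k$ and supported in $E$, and solve for the later blocks within $E$. Hence $E$ contains infinitely many members of $\mathcal A$.

Draw $A$ from Haar measure and condition on all the other randomness. Adding a member $V\subseteq E$ to $A$ preserves Haar measure and leaves the data unchanged. For any Borel $f$, the infinitely many disjoint events $\{f=A+V\}$ thus have equal probability, which must be zero. Consequently, for every estimator, almost every $A$ has expected error at least $\frac16$ at every sample size. ∎

## 8. Conclusion

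For Borel collections of product measures with means in $\{\frac13,\frac23\}$, we have shown that learning can fail for only two reasons. Either the collection projects onto $\mathcal Q_{tert}$, or it cannot be split into countably many Borel pieces of finite overlap dimension. The second reason always prevents learning. When the first is absent, the dimension also fixes the number of data points needed to reach a countable list, within constants that cannot be improved.

## 9. Extensions and open problems

- We do not characterize learnability for families that shatter an infinite set. By Proposition 16, any such characterization must involve more than overlap dimension.
- Lemma 8 uses the fact that excluding one value of a mean determines the other. We do not know the right analogue for larger sets of values, or for dependent coordinates.
- Can the term $d^{3/4}$ in Theorem 5 be replaced by a constant?

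## Appendix A. A divergent power series for every center

We prove Lemma 10. Consider the Borel set
$$\mathcal E=\{(C,V):V\text{ is infinite and }V\triangle C\in\mathcal A\}.$$
For $\mathcal E'\subseteq\mathcal E$, let $\gamma(\mathcal E')$ be the infimum of $\sup_C\|c^C\|$ over all Borel maps $C\mapsto c^C\ge0$ with $F_{c^C}(V)\ge1$ for every $(C,V)\in\mathcal E'$. Taking only $c_\emptyset=1$ shows $\gamma\le1$.

It suffices to prove $\gamma(\mathcal E)=0$. We can then add such maps of norm at most $2^{-k}$, for $k\ge1$, to obtain the map in the lemma.

**Step 1: if $\mathcal E_k$ increases, then $\gamma(\bigcup_k\mathcal E_k)=\sup_k\gamma(\mathcal E_k)$.** Take $a>\sup_k\gamma(\mathcal E_k)$, and a map $c_k^C$ of norm at most $a$ for each $\mathcal E_k$. Fix $C$. Let $\beta_i$ be the infimum of the norm over the convex hull of $\{c_k^C:k\ge i\}$. The sequence $\beta_i$ is nondecreasing and bounded by $a$.

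In a fixed enumeration of the rational convex combinations of that set, let $y_i$ be the first with norm less than $\beta_i+1/i$. For $l\ge i$, the parallelogram law gives
$$\|y_i-y_l\|^2\le2\|y_i\|^2+2\|y_l\|^2-4\beta_i^2,$$
so $(y_i)$ is Cauchy. Given $\varepsilon>0$, choose successively the least indices $i_1<i_2<\cdots$ with $\sup_{l\ge i_k}\|y_l-y_{i_k}\|\le\varepsilon2^{-k}$. Put
$$c^C=y_{i_1}+\sum_k|y_{i_{k+1}}-y_{i_k}|,$$
with absolute values taken entrywise. All these choices are Borel in $C$. We have $\|c^C\|\le a+\varepsilon$, and $c^C\ge y_{i_k}$ for every $k$. If $(C,V)\in\mathcal E_l$ and $i_k\ge l$, then $F_{c^C}(V)\ge F_{y_{i_k}}(V)\ge1$. This proves the claim.

**Step 2: localization.** Suppose $\gamma(\mathcal E)>a>0$. Write $\mathcal E=g(\mathbb N^{\mathbb N})$ with $g(w)=(C(w),V(w))$ continuous. If a subset of $\mathcal E$ is split according to whether $k\in C$, its $\gamma$-value is the larger of the values of the two parts, since the maps can be glued.

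Alternating this observation with Step 1, we find integers $r_1,r_2,\dots$ and a set $C^*$ such that
$$\Omega_k=\{w:w_i\le r_i\text{ for }i\le k,\ \ C(w)\cap[k]=C^*\cap[k]\}$$
satisfies $\gamma(g(\Omega_k))>a$ for every $k$.

**Step 3: finite-dimensional duality.** Among finitely supported probability measures $\rho$ on $\Omega_k$, let $\rho_k$ minimize
$$J=\sum_{S\subseteq[k]}t^{|S|}m_S^2,\qquad m_S=\rho\big(S\subseteq V(w)\big).$$
The minimum is attained, since $V(w)\cap[k]$ takes finitely many values. Perturbing $\rho_k$ toward a point $w\in\Omega_k$ shows that, at the minimum,
$$\sum_{S\subseteq V(w)\cap[k]}t^{|S|}m_S\ge J.$$
Define $c_S=t^{|S|}m_S/J$ for $S\subseteq[k]$, and $c_S=0$ otherwise. Then $F_c(V(w))\ge1$ on $\Omega_k$ and $\|c\|^2=1/J$. Step 2 therefore gives $J<a^{-2}$.

**Step 4: passing to the limit.** Each coordinate $w_i$ is bounded on the union of the supports of the $\rho_k$. These measures thus live on one compact subset of $\mathbb N^{\mathbb N}$, and a subsequence converges weakly to some $\rho$.

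The events $\{C(w)\cap[k]=C^*\cap[k]\}$ and $\{S\subseteq V(w)\}$ are clopen, so their probabilities converge. Hence $C(w)=C^*$ holds $\rho$-almost surely. By Fatou's lemma, two independent draws satisfy
$$\mathbb E(1+t)^{|V\cap V'|}=\sum_St^{|S|}\rho(S\subseteq V)^2\le a^{-2}.$$
Since $V$ is always infinite, this bound forces its law to be non-atomic. The law of $V\triangle C^*$ is then a non-atomic measure on $\mathcal A$, and it shows that $\dim\mathcal A\ge\log_2(1+t)>d$. This contradiction gives $\gamma(\mathcal E)=0$. ∎
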